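# A Short Proof of the Separation Theorem for the Bernoulli Model

Claude

*Autonomous unpublished manuscript*

Vovk proved that the Kolmogorov complexity of a typical Bernoulli sample splits, to within a constant, into information about the parameter and noise, and that a computable estimator performs the splitting. We derive both statements, for all sample sizes and all parameter values, from one elementary inequality for the likelihood ratio. Our estimator rounds the number of 0s and the number of 1s up to perfect squares and normalizes. The proof needs no trigonometric net, no derivative estimates, no Stirling's formula, and no separate treatment of the boundary. It applies to any fixed finite alphabet.

## 1. MAIN RESULTS

For $\theta\in[0,1]$, let $P_\theta$ be the distribution of a coin that shows 1 with probability $\theta$ and 0 otherwise; these distributions form the *Bernoulli model*. A string $x\in\{0,1\}^n$ produced by such a coin records something about $\theta$ and much that is accidental. Vovk [7] gave a positive answer to the following question:

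*Can an algorithm separate the two, typically losing only a bounded number of bits?*

The purpose of this paper is to simplify his proof. We keep his definitions.

Throughout, $n\geqslant1$ is the length of $x$, and $\log$ is the binary logarithm. The signs $\leqslant^+$, $\geqslant^+$, and $=^+$ denote relations that hold to within an additive constant, and $\leqslant^{\cdot}$ denotes an inequality that holds to within a constant factor. The constants never depend on $n$, $\theta$, or $x$. Expectation over $x$ drawn from $Q$ is written $\mathbf E_{x\in Q}$.

Let $K(y\mid n)$ be the prefix complexity of a finite object $y$ given $n$ (see [3]). For a real $\theta$, let $K(\theta\mid n)$ be the least complexity, given $n$, of a Gödel number of $\theta$, that is, of a program computing $\theta$ to any requested accuracy. If there is no such program, $K(\theta\mid n):=\infty$. Put

$$
\mathrm{DL}_\theta(x):=-\log P_\theta^n\{x\}+K(\theta\mid n),\qquad \mathrm{DL}(x):=\inf_{\theta\in[0,1]}\mathrm{DL}_\theta(x). \tag{1}
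$$

The two addends measure the noise and the useful information, respectively. To within a constant, their sum is the length of a two-part description of $x$, so $K(x\mid n)\leqslant^+\mathrm{DL}(x)$. Vovk's main theorem says that the gap is rarely large under any distribution in the model.

**THEOREM 1** (Separation theorem [7]). *For all $n\geqslant1$ and $\theta\in[0,1]$,*

$$
\mathbf E_{x\in P_\theta^n}\,2^{\mathrm{DL}(x)-K(x\mid n)}\leqslant^{\cdot}1. \tag{2}
$$

Its companion says that an almost optimal parameter in (1) can be found effectively, although $K$ is not computable.

**THEOREM 2** [7]. *There is a computable estimator $E$, mapping nonempty binary strings to $[0,1]$, for which $\mathrm{DL}_{E(x)}(x)=^+\mathrm{DL}(x)$.*

We prove both theorems with the following estimator. For $a\in\{0,1\}$, let $k_a$ be the number of occurrences of $a$ in $x$, and set

$$
j_a:=1+\lfloor\sqrt{k_a}\rfloor,\qquad J(x):=(j_0,j_1),\qquad E(x):=\frac{j_1^2}{j_0^2+j_1^2}. \tag{3}
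$$

Thus $E(x)$ is a rational number strictly between 0 and 1, obtained by integer arithmetic.

Lemma 1 below shows that the ratio $P_\theta^n\{x\}/P_{E(x)}^n\{x\}$ decays exponentially in the distance from $J(x)$ to the point $(\sqrt{n(1-\theta)},\sqrt{n\theta})$. Such decay is summable over the integer lattice, which gives Theorem 1. It also pays for writing the distance in unary, which gives Theorem 2.

## 2. CONNECTIONS WITH STOCHASTIC COMPLEXITY

The remaining theorem of [7] compares $\mathrm{DL}$ with the length of Rissanen's two-part code, which reports the parameter with accuracy $n^{-1/2}$ (cf. [5]). It is not needed for the main results, but it follows from the same lemma.

Fix a rational $\varepsilon\in(0,\frac12)$. Let $\Theta_n$ be the set of integer multiples of $n^{-1/2}$ in $[\varepsilon,1-\varepsilon]$, and consider those $n$ for which it is nonempty. Let $\theta_n$ be a point of $\Theta_n$ nearest to $\theta$, and put

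$$
\mathrm{DL}^*(x):=\min_{\eta\in\Theta_n}\bigl(-\log P_\eta^n\{x\}\bigr)+\tfrac12\log n,\qquad H_n(\theta):=\mathbf E_{x\in P_\theta^n}\bigl(-\log P_\theta^n\{x\}\bigr).
$$

**THEOREM 3** [7]. *For $\theta\in[\varepsilon,1-\varepsilon]$, with constants depending on $\varepsilon$,*

$$
\mathbf E_{x\in P_\theta^n}\mathrm{DL}(x)=^+H_n(\theta)+K(\theta_n\mid n), \tag{4}
$$

$$
\mathbf E_{x\in P_\theta^n}\mathrm{DL}^*(x)=^+H_n(\theta)+\tfrac12\log n. \tag{5}
$$

## 3. CONNECTIONS WITH EARLIER PROOFS AND ESTIMATORS

Vovk [7] rounds the frequency $k_1/n$ to a net of points $\sin^2(in^{-1/2})$, with a tolerance rule for near ties. His proofs of Theorems 1 and 2 rest on four estimates: the spacing of the net, the number of frequencies in each cell, a second-derivative bound for the log-likelihood near its maximum, and a first-derivative bound away from it. His proof of Theorem 1 also uses Stirling's formula and two stages of conditioning, and both proofs treat the constant strings separately. The later account in [8, Appendix C], which concerns randomness deficiency, relies on the same lemmas. We retain two ideas from [7]: applying the coding theorem to the cells of the estimator, and describing the estimate by its offset from a competing parameter.

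The closest recent work is by Potapov and Kalnishkan [4], who study e-variables and randomness tests. They bound an expectation under $P_\theta$ by passing, on each cell of an estimator, to the distribution estimated on that cell. Subsection 4.2 uses the same change of measure, and we claim no novelty for it. Their general criterion [4, Lemmas 1 and 2] is for ordered one-dimensional nets. It requires an upper bound on a divergence within cells and a separate lower bound across cells. Their result for the binomial family again uses a $\sin^2$ net; for the Poisson family they use the net of perfect squares.

The simplification relative to both approaches is in Lemma 1. We round the two counts separately, as if they were independent Poisson variables, and compare $\theta$ with $E(x)$ directly, without passing through the maximum likelihood estimate. The normalizing factor then cancels the large linear term in the bound for the log-likelihood ratio. One calculation replaces both the within-cell and the across-cell estimates, and no property of a net in $[0,1]$ has to be checked.

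The ingredients of this calculation are familiar. The square root is the classical variance-stabilizing transformation for counts [2], and quadratically spaced grids are used in universal coding [6]. Rounding each coordinate on a power scale and then normalizing is studied, as a way of quantizing distributions, by Adler, Tang, and Polyanskiy [1]. Applying $u\leqslant e^{u-1}$ to the square root of a likelihood ratio is the usual proof that Kullback–Leibler divergence dominates squared Hellinger distance.

## 4. PROOFS

### 4.1. *Preliminaries*

A Gödel number of $E(x)$ can be computed from $J(x)$, so

$$
K(E(x)\mid n)\leqslant^+K(J(x)\mid n). \tag{6}
$$

Besides such elementary properties of $K$, we need only Levin's coding theorem [3, Section 4.3], which is also used in [7]: *if $\mu(y\mid n)\geqslant0$ is lower semicomputable and $\sum_y\mu(y\mid n)\leqslant1$ for every $n$, then $\mu(y\mid n)\leqslant^{\cdot}2^{-K(y\mid n)}$ uniformly in $y$ and $n$.* It gives, uniformly in $n$ and $j\in\mathbb Z^2$,

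$$
\sum_{x\in\{0,1\}^n:\,J(x)=j}2^{-K(x\mid n)}\leqslant^{\cdot}2^{-K(j\mid n)}. \tag{7}
$$

Indeed, the left-hand side is lower semicomputable, and its sum over $j$ is at most 1 by Kraft's inequality.

For $v\in\mathbb R^2$, write $\|v\|:=|v_0|+|v_1|$. Summing two geometric series in each coordinate, we have

$$
\sum_{j\in\mathbb Z^2}2^{-\|v-j\|}\leqslant(2+2)^2=16. \tag{8}
$$

Given $n$ and $\theta$, we define $s=(s_0,s_1)$ by $s_a:=\sqrt{nP_\theta\{a\}}$, so that $s_0^2+s_1^2=n$.

**LEMMA 1.** *For all $n\geqslant1$, $x\in\{0,1\}^n$, and $\theta\in[0,1]$,*

$$
\frac{P_\theta^n\{x\}}{P_{E(x)}^n\{x\}}\leqslant e^{13}\,2^{-\|s-J(x)\|}.
$$

*Proof.* Put $N:=\sum_a j_a^2$ and $d_a:=s_a-j_a$. Then $P_\theta\{a\}=s_a^2/n$ and $P_{E(x)}\{a\}=j_a^2/N$. Applying $u\leqslant e^{u-1}$ to $u=N/n$ and to $u=s_a/j_a$, we obtain (with $0^0=1$)

$$
\frac{P_\theta^n\{x\}}{P_{E(x)}^n\{x\}}
=\Bigl(\frac Nn\Bigr)^{n}\prod_a\Bigl(\frac{s_a}{j_a}\Bigr)^{2k_a}
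\leqslant\exp\Bigl(N-n+\sum_a\frac{2k_ad_a}{j_a}\Bigr).
$$

Here $N-n=\sum_a(j_a^2-s_a^2)=-\sum_a(2j_ad_a+d_a^2)$. Also $|k_a-j_a^2|\leqslant2j_a$, because $(j_a-1)^2\leqslant k_a<j_a^2$. Hence the exponent equals

$$
\sum_a\Bigl(2d_a\,\frac{k_a-j_a^2}{j_a}-d_a^2\Bigr)
\leqslant\sum_a\bigl(4|d_a|-d_a^2\bigr)
\leqslant\sum_a\Bigl(\frac{25}4-|d_a|\Bigr),
$$

the last step being $(|d_a|-\frac52)^2\geqslant0$. This is less than $13-\|s-J(x)\|$, and $e>2$. ∎

### 4.2. *Proof of Theorem* 1

We use $\mathrm{DL}(x)\leqslant\mathrm{DL}_{E(x)}(x)$, then Lemma 1 and (6), and finally (7) and (8):

$$
\begin{aligned}
\mathbf E_{x\in P_\theta^n}2^{\mathrm{DL}(x)-K(x\mid n)}
&\leqslant\sum_{x\in\{0,1\}^n}\frac{P_\theta^n\{x\}}{P_{E(x)}^n\{x\}}\,2^{K(E(x)\mid n)-K(x\mid n)}\\
&\leqslant^{\cdot}\sum_{j\in\mathbb Z^2}2^{-\|s-j\|}\,2^{K(j\mid n)}\sum_{x\in\{0,1\}^n:\,J(x)=j}2^{-K(x\mid n)}\\
&\leqslant^{\cdot}\sum_{j\in\mathbb Z^2}2^{-\|s-j\|}\leqslant16.\qquad∎
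\end{aligned}
$$

### 4.3. *Proof of Theorem* 2

Let $\theta$ be any parameter with $\mathrm{DL}_\theta(x)<\infty$. From $n$ and a Gödel number of $\theta$ we can compute integers $i_a$ with $|i_a-s_a|\leqslant1$: approximate $s_a$ by a rational to within $\frac12$, and round. To describe $J(x)$ given $n$, take a shortest description of $\theta$ and append each difference $j_a-i_a$ in unary, with a sign bit and a stop bit. Each difference takes at most $|j_a-s_a|+3$ bits, so

$$
K(J(x)\mid n)\leqslant^+K(\theta\mid n)+\|s-J(x)\|.
$$

By Lemma 1,

$$
-\log P_{E(x)}^n\{x\}\leqslant^+-\log P_\theta^n\{x\}-\|s-J(x)\|.
$$

Adding these two inequalities and using (6), we get

$$
\mathrm{DL}(x)\leqslant\mathrm{DL}_{E(x)}(x)\leqslant^+-\log P_{E(x)}^n\{x\}+K(J(x)\mid n)\leqslant^+\mathrm{DL}_\theta(x). \tag{9}
$$

Taking the infimum over $\theta$ completes the proof. ∎

*Remark.* Theorems 1 and 2 also hold for the model of all distributions on an alphabet of any fixed size $r$, with constants depending on $r$. Let $\theta$ be a probability vector, let $a$ run over the alphabet, and define $P_{E(x)}\{a\}:=j_a^2/\sum_b j_b^2$. The only changes in the proofs are that $\mathbb Z^2$ becomes $\mathbb Z^r$, the constant 16 becomes $4^r$, and $e^{13}$ becomes $e^{7r}$.

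### 4.4. *Proof of Theorem* 3

Write $\mathbf E$ for $\mathbf E_{x\in P_\theta^n}$. Since $|\theta-\theta_n|\leqslant n^{-1/2}$, the inequality $\ln u\leqslant u-1$ gives

$$
\mathbf E\bigl(-\log P_{\theta_n}^n\{x\}\bigr)-H_n(\theta)
=n\sum_aP_\theta\{a\}\log\frac{P_\theta\{a\}}{P_{\theta_n}\{a\}}
\leqslant\frac{n(\theta-\theta_n)^2\log e}{\theta_n(1-\theta_n)}\leqslant^+0.
$$

Using the parameter $\theta_n$ in the definitions of $\mathrm{DL}$ and $\mathrm{DL}^*$, we obtain the upper bounds in (4) and (5).

For the lower bounds, put $D(x):=\|s-J(x)\|$. The count $k_a$ has mean $s_a^2>0$ and variance at most $s_a^2$, so

$$
\mathbf E|j_a-s_a|\leqslant1+\mathbf E|\sqrt{k_a}-s_a|\leqslant1+\mathbf E|k_a-s_a^2|/s_a\leqslant2.
$$

Thus $\mathbf E D(x)\leqslant4$. Grouping the strings by the value of $J(x)$, which determines $E(x)$, and using (8), we find

$$
\mathbf E\Bigl(2^{-D(x)}\frac{P_{E(x)}^n\{x\}}{P_\theta^n\{x\}}\Bigr)=\sum_x2^{-D(x)}P_{E(x)}^n\{x\}\leqslant\sum_{j\in\mathbb Z^2}2^{-\|s-j\|}\leqslant16.
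$$

Jensen's inequality now yields

$$
\mathbf E\bigl(-\log P_{E(x)}^n\{x\}\bigr)\geqslant H_n(\theta)-8. \tag{10}
$$

By Lemma 1, $-\log P_\eta^n\{x\}\geqslant^+-\log P_{E(x)}^n\{x\}$ for every $\eta$, so (10) proves the lower bound in (5).

Finally, $s_1+j_1\leqslant3\sqrt n$, so the integer $\theta_n\sqrt n$ differs from $\lfloor j_1^2/\sqrt n\rfloor$ by at most

$$
2+|s_1^2-j_1^2|/\sqrt n\leqslant2+3D(x).
$$

Writing this difference in unary shows that $K(\theta_n\mid n)\leqslant^+K(J(x)\mid n)+3D(x)$. Taking the infimum over the parameter in (9), we deduce

$$
\mathrm{DL}(x)\geqslant^+-\log P_{E(x)}^n\{x\}+K(\theta_n\mid n)-3D(x).
$$

Averaging, and using (10) and $\mathbf E D(x)\leqslant4$, proves the lower bound in (4). ∎
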